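# A Lower Envelope for Multi-Agent Reinforcement Learning: When the Gossip Graph Enters the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent reinforcement learning methods such as distributed TD(0) obey a law of iterated logarithm: with stepsize $n^{-\gamma}$, the error is almost surely $\mathcal O(\sqrt{n^{-\gamma}\ln n})$, whatever the communication graph. That law describes the error at its worst moments. We determine how small the error becomes at its best moments. The answer changes at $\gamma d=2$, where $d$ is the number of parameters. For $\gamma d>2$, the lower envelope has exponent $\gamma/2+(1-\gamma)/(d-2)$ on every graph, even for nonlinear schemes. For linear schemes with $d\ge3$ and $\gamma d<2$, an exact series test gives each agent the exponent $\gamma/2+1/d$, but the exponent of the joint error depends on the gossip matrix. For distributed TD(0) with a team reward and an occasional private cost, it equals $\gamma+(1-\gamma d/2)/(d+\ln p/\ln\lambda)$. Here $p$ is the probability of a cost-free step and $\lambda$ is the slowest gossip eigenvalue that the cost excites.

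## 1 Introduction

When several agents learn together, how close do they ever come to all being right at once? And does it matter who talks to whom? In Multi-Agent Reinforcement Learning (MARL), these are questions about the sample paths of a Distributed Stochastic Approximation (DSA) scheme

$$x_{n+1}=Wx_n+\alpha_n[h(x_n)+M_{n+1}].\tag{1}$$

The $i$-th row $x_n(i)$ of $x_n\in\mathbb R^{m\times d}$ is the estimate held by agent $i$. The gossip matrix $W$ averages neighbouring estimates, $\alpha_n$ is the stepsize, and $M_{n+1}$ is noise. Vectors are rows, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\pi$ be the stationary distribution of $W$, and let $Q=I-\mathbf 1'\pi$. Around a limit $x_*=\mathbf 1'y_*$, the error splits into an agreement part and a disagreement part:

$$x_n-x_*=\mathbf 1'e_n+D_n,\qquad e_n:=\pi x_n-y_*,\qquad D_n:=Qx_n.$$

For $\alpha_n=n^{-\gamma}$ with $0<\gamma<1$, Thoppe and Kumar [1] prove the Law of Iterated Logarithm (LIL) $\|e_n\|=\mathcal O(\sqrt{\alpha_n\ln n})$. They also show that $\|D_n\|$ is $\mathcal O(\alpha_n)$ up to logarithms. The agreement error therefore sets the rate, and the rate does not involve the graph.

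These are upper envelopes. The vector $e_n$ oscillates, and whenever it passes very near the origin, the disagreement is exposed. To see whether this happens infinitely often (i.o.), and with what effect, we study

$$\rho_i:=\limsup_{n\to\infty}\frac{-\ln\|x_n(i)-y_*\|}{\ln n},\qquad \rho_{\rm net}:=\limsup_{n\to\infty}\frac{-\ln\|x_n-x_*\|}{\ln n}.$$

Thus $\rho_{\rm net}$ is the supremum of those $\rho$ for which $\|x_n-x_*\|\le n^{-\rho}$ i.o.

**Related Work**: The relevant results fall into two groups: i.) rates for stochastic approximation and ii.) lower envelopes of other processes.

In the first group, the closest work is [1], which extends Pelletier's single-agent LIL [2]. There are also central limit theorems [3], expectation bounds [4], and high-probability bounds [5]. A recurring theme is that a fixed network does not affect the leading rate [6]. Network effects at leading order have been found for large or growing graphs [7, 8]. Almost sure lower bounds such as those in [9] show that the error is *large* infinitely often. None of these results says how *small* it gets, and we know of no such result even for single-agent TD(0). The local limit theorem of [10] assumes smooth noise densities, which TD(0) on a finite model does not have.

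In the second group, Dvoretzky and Erdős [11] found the rate of escape of a transient random walk. Our series test is modelled on theirs. The link between close approaches and local dimension is known for mixing dynamical systems [12]. Among our tools, the Lyapunov functions follow Lamperti's method [13], which [14] applies to time-dependent drifts. Our Fourier bounds use the Hoeffding–Efron–Stein decomposition [15] and a rescaling of frequencies familiar from Bernoulli convolutions [16].

**Key Contributions**:

1. **A Threshold at $\gamma d=2$**: Under the hypotheses of [1], with nondegenerate noise, we find $\rho_{\rm net}$ for $\gamma d>2$. For $\gamma d<2$, we show that the error falls to the order of one stepsize infinitely often.
2. **An Exact Series Test**: For linear schemes with $d\ge3$, we characterize the shrinking balls around $y_*$ that an agent visits infinitely often. The noise may be discrete.
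3. **Graph Dependence**: Below the threshold, $\rho_{\rm net}$ is governed by the local dimension of a self-affine measure generated by $W$. So a fixed finite network changes a polynomial exponent of the error.
4. **MARL Application**: We compute this exponent in closed form for a class of distributed TD(0) problems.

**Contents**: Section 2 states the results and Section 3 applies them to TD(0). Section 4 derives them from intermediate lemmas, and Section 5 discusses their limits. The Appendix contains the remaining proofs.

## 2 Assumptions and Main Results

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

$\mathcal A_1$. **Gossip Matrix**: *$W$ is row stochastic, irreducible and aperiodic.*

$\mathcal A_2$. **Drift near $x_*$**: *$h$ is bounded near $x_*$. For some matrix $A$ with $yAy'>0$ for all $y\ne0$,*

$$\pi h(x)=-\pi(x-x_*)A+o(\|\pi(x-x_*)\|)+\mathcal O(\|Qx\|)\quad\text{as }x\to x_*.$$

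This is weaker than its counterpart in [1]. The last term allows the agents to have different Jacobians.

$\mathcal A_3$. **Stepsize**: *$\alpha_n$ is positive and nonincreasing, and $n(\alpha_n/\alpha_{n+1}-1)\to\gamma\in(0,1)$.*

This covers the vanishing Type $\gamma$ stepsizes of [1]. It gives $\alpha_n=n^{-\gamma+o(1)}$, $\alpha_n/\alpha_{n+1}=1+o(\alpha_n)$, and $t_n:=\sum_{k<n}\alpha_k=n^{1-\gamma+o(1)}$.

$\mathcal A_4$. **Noise**: *$(x_n)$ is adapted to a filtration $(\mathcal F_n)$, and $\mathbb E[M_{n+1}|\mathcal F_n]=0$. There are a positive definite matrix $M$ and a number $b>2/\gamma$ such that, a.s. on $\mathcal E(x_*):=\{x_n\to x_*\}$,*

$$\|QM_{n+1}\|\le C(1+\|D_n\|),\quad \mathbb E[M_{n+1}'\pi'\pi M_{n+1}|\mathcal F_n]\to M,\quad \sup_n\mathbb E[\|\pi M_{n+1}\|^b|\mathcal F_n]<\infty.$$

The only addition to the noise conditions of [1] is that $M$ is nonsingular. Our finest results concern the following special case of $\mathcal A_2$ and $\mathcal A_4$.

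$\mathcal A_5$. **Linear Scheme**: *$x_0$ is deterministic and $x_{n+1}=Wx_n+\alpha_n(B_n-x_nA_n)$, where the pairs $Z_n=(A_n,B_n)$ are IID and bounded. The matrix $A=\mathbb EA_0$ satisfies $yAy'>0$ for $y\neq0$. With $y_*=\pi\,\mathbb E[B_0]A^{-1}$, the centred vector $\xi_n=\pi B_n-y_*A_n$ has a positive definite covariance $M$.*

Under $\mathcal A_5$, define

$$Y:=\sum_{k\ge0}W^kQB_k,\qquad \kappa:=\liminf_{\epsilon\downarrow0}\frac{\ln\mathbb P(\|Y\|\le\epsilon)}{\ln\epsilon}\in[0,\infty].$$

The law of $Y$ is the limit law of $D_n/\alpha_n$, and $\kappa$ is its lower local dimension at the origin. Also let

$$\Psi(n,r):=\Big(\frac r{\sqrt{\alpha_n}}\Big)^d\min\Big\{1,\frac{\alpha_n}r\Big\}^2.$$

**Theorem 2.1 (Main Result: Lower Envelope).** *Suppose $\mathcal A_1,\mathcal A_3,\mathcal A_5$ hold and $d\ge3$.*

1. *For each agent $i$ and each positive nonincreasing sequence $(r_n)$,*
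$$\mathbb P\big(\|x_n(i)-y_*\|\le r_n\text{ i.o.}\big)=\begin{cases}0&\text{if }\sum_n\Psi(n,r_n)<\infty,\\ 1&\text{otherwise.}\end{cases}$$
*In particular, $\rho_i=\frac\gamma2+\min\{\frac1d,\frac{1-\gamma}{d-2}\}$ a.s.*

2. *Suppose $\mathbb P(QB_0\ne0)>0$. Then $\limsup\|D_n\|/\|e_n\|$ is a.s. zero if $\sum_n\alpha_n^{d/2}<\infty$, and a.s. infinite otherwise.*

3. *If $\gamma d\ge2$, then $\rho_{\rm net}=\rho_i$ a.s. If $\gamma d<2$, then a.s.*
$$\min\{\rho_{\rm net},2\gamma\}=\min\{\rho_*,2\gamma\},\qquad \rho_*:=\gamma+\frac{1-\gamma d/2}{d+\kappa}.\tag2$$
*In particular, $\rho_{\rm net}=\rho_*$ whenever $2/3<\gamma d<2$.*

The threshold itself does not depend on linearity or independence.

**Theorem 2.2 (Nonlinear Schemes).** *Suppose $\mathcal A_1,\dots,\mathcal A_4$ hold. Then the following hold a.s. on $\mathcal E(x_*)$.*

1. *If $\gamma d>2$, then $\|D_n\|/\|e_n\|\to0$ and $\rho_{\rm net}=\rho_i=\frac\gamma2+\frac{1-\gamma}{d-2}$ for all $i$.*
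2. *If $\gamma d<2$, then $\liminf\|x_n-x_*\|/\alpha_n<\infty$.*

The number $\kappa$ can involve the whole spectrum of $W$. The next formula has the form of the Kaplan–Yorke dimension [17].

**Proposition 2.3.** *Let $W$ be symmetric and invertible, with eigenvalues $1,\lambda_2,\dots,\lambda_m$. Suppose $QB_0=0$ with probability $p\in(0,1)$. Suppose that otherwise $QB_0$ has a bounded density on $\{X:QX=X\}$, bounded below near $0$. Then*

$$\kappa=\min_{\tau\ge0}\Big\{\tau\ln\frac1p+d\sum_{j=2}^m\Big(1-\tau\ln\frac1{|\lambda_j|}\Big)_+\Big\}.$$

**Remark 2.4.** For $d=4$, the condition in Theorem 2.1(2) is exactly square summability. For $d\ge4$, the graph-dependent regime contains only non-square-summable stepsizes, the class that [1] brought into the DSA theory.

**Remark 2.5.** The truncation at $2\gamma$ in (2) cannot be dropped in general. Index four agents by $\mathbb Z/4\mathbb Z$, and let $W_{ij}=1/2$ for $j\in\{2i,2i+1\}$. Then $J=WQ$ satisfies $J\ne0=J^2$. Take $A_n=I$, and let $QB_n$ be uniform on $\{X,-JX\}$, where $QX=X$ and $JX\ne0$. Then $\mathbb P(Y=0)\ge1/4$, so $\kappa=0$, and $\rho_*>2\gamma$ when $\gamma d<2/3$. On the other hand,

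$$(J+\alpha_nI)D_{n+1}=\alpha_n(J+\alpha_nI)QB_n-\alpha_n^2D_n.$$

Since $D_n\to0$, this gives $\|D_{n+1}\|\ge c\alpha_n^2$ for large $n$. Hence $\rho_{\rm net}\le2\gamma$.

## 3 Application to Reinforcement Learning

We consider distributed TD(0) with linear function approximation, in the form analysed in [1].

**Setup**: The agents follow a fixed joint policy in a finite Markov decision process with discount factor $\gamma_0\in[0,1)$. The induced chain is irreducible and aperiodic. The transitions $(s_n,a_n,\tilde s_n)$ are sampled IID, with $s_n$ drawn from the stationary distribution. Agent $i$ receives the reward $\mathcal R_i(s_n,a_n,\tilde s_n)$. The features $\phi(s)$ span $\mathbb R^d$, where $d\ge3$.

**Objective and Algorithm**: The agents estimate the value function of the reward $\sum_i\pi_i\mathcal R_i$. They run the linear scheme with

$$A_n=\big(\phi(s_n)-\gamma_0\phi(\tilde s_n)\big)'\phi(s_n),\qquad B_n(i)=\mathcal R_i(s_n,a_n,\tilde s_n)\,\phi(s_n).$$

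**Analysis**: It is standard that $yAy'>0$ for $y\ne0$ [18]. The vector $\xi_n$ is $\phi(s_n)$ times the temporal-difference error at $y_*$. We assume that, from each state, this error is nonzero with positive probability. Then $M$ is positive definite, so Theorem 2.1 applies under $\mathcal A_1$ and $\mathcal A_3$.

For a closed form, let $m\ge2$ agents share a team reward, and let agent 1 occasionally pay a private cost:

$$\mathcal R_i=\mathcal R-\mathcal C\,\mathbb 1\{i=1\},\qquad \mathcal C\ge0,\qquad p:=\mathbb P(\mathcal C(s_0,a_0,\tilde s_0)=0)\in(0,1).$$

Suppose some vector $w$ satisfies $\phi(s)w'>0$ for all $s$. This holds for tabular features, and whenever there is a constant feature.

**Corollary 3.1.** *In this setting, let $W$ be symmetric with nonnegative eigenvalues. Let $\lambda$ be the largest eigenvalue below $1$ that has an eigenvector not vanishing at agent 1. Then, for every $\gamma<2/d$,*

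$$\rho_{\rm net}=\gamma+\frac{1-\gamma d/2}{d+\ln p/\ln\lambda}\quad\text{a.s.},$$

*where $\ln p/\ln\lambda:=0$ if $\lambda=0$.*

There is no truncation here. Note that all these matrices have uniform $\pi$, so they produce the *same trajectory* $(e_n)$ from the same data.

For example, take $m=4$, $d=3$, $\gamma=1/3$ and $p=1/2$. The LIL bound is $n^{-1/6}\sqrt{\ln n}$, and each agent has $\rho_i=1/2$, on every graph. Uniform averaging on the complete graph has $\lambda=0$, so $\rho_{\rm net}=1/2$. The ring with weights $\frac14,\frac12,\frac14$ has $\lambda=1/2$, so $\rho_{\rm net}=11/24$.

## 4 Theoretical Analysis: Proof of the Main Results

The disagreement is essentially determined by the last few samples. The agreement error accumulates over about $1/\alpha_n$ samples, and its law is spread evenly even at scales far below one step. The probabilities that the two are small therefore multiply. We first state three lemmas and deduce the theorems from them.

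Under $\mathcal A_5$, we take $\mathcal F_n=\sigma(Z_0,\dots,Z_{n-1})$. The two errors satisfy

$$e_{n+1}=e_n(I-\alpha_nA_n)+\alpha_n\xi_n,\qquad D_{n+1}=WD_n-\alpha_nD_nA_n+\alpha_nQB_n.\tag3$$

Below, $N$ is a large power of $2$, and

$$\alpha:=\alpha_N,\qquad \ell:=\lceil\ln^2N\rceil,\qquad L:=\lceil\ell/\alpha\rceil.$$

Note that $\alpha_n\asymp\alpha$ on $[N/2,3N]$ and that $L=o(N)$. For $N\le n<2N$, call an event or variable *$n$-recent* if it is determined by $Z_{n-\ell},\dots,Z_{n-1}$. Let $\hat D_n$ be the $n$-recent matrix obtained by restarting the second recursion in (3) from $0$ at time $n-\ell$.

**Lemma 4.1 (Disagreement Error).** *Under $\mathcal A_1,\dots,\mathcal A_4$, we have $\|D_n\|=\mathcal O(\alpha_n)$ a.s. on $\mathcal E(x_*)$. Under $\mathcal A_1,\mathcal A_3,\mathcal A_5$, there are copies $Y_n$ of $Y$ such that, for $N\le n<2N$,*

$$\|D_n\|\le C\alpha,\qquad\|D_n-\alpha_nY_n\|\le C\alpha^2,\qquad\|D_n-\hat D_n\|\le N^{-2}.$$

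**Lemma 4.2 (Zero–One Law).** *Assume the hypotheses of Theorem 2.1. Let $N$ range over a set of powers of $2$, and let $r=r(N)\in[N^{-5/4},\sqrt\alpha/\ell]$. For $N\le n<2N$, let $G_n$ be an $n$-recent event and $\delta_n$ an $n$-recent vector with $\|\delta_n\|\le C\alpha$. Suppose that either $r\le\alpha$ or every $G_n$ is the sure event. Put*

$$E_n:=\{\|e_n+\delta_n\|\le r\}\cap G_n,\qquad\mu_N:=\Psi(N,r)\sum_{n=N}^{2N-1}\mathbb P(G_n).$$

*Then $\mathbb P(E_n\text{ i.o.})$ is $0$ if $\sum_N\mu_N<\infty$, and is $1$ otherwise.*

**Lemma 4.3 (Agreement Error).** *Under $\mathcal A_1,\dots,\mathcal A_4$, the following hold a.s. on $\mathcal E(x_*)$. If $\gamma d<2$, then $\liminf\|e_n\|/\alpha_n<\infty$. If $\gamma d>2$, then*

$$\limsup_{n\to\infty}\frac{-\ln\|e_n\|}{\ln n}=\frac\gamma2+\frac{1-\gamma}{d-2}.$$

*Proof of Theorem 2.2.* For $\gamma d>2$, the exponent in Lemma 4.3 is less than $\gamma$, so $\|e_n\|/\alpha_n\to\infty$. Both parts now follow from $\|D_n\|=\mathcal O(\alpha_n)$. ∎

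*Proof of Theorem 2.1.* **Part 1.** The function $\Psi(n,r)$ increases in $r$, and it changes by a bounded factor when $n$ or $r$ is doubled. So $\sum_n\Psi(n,r_n)$, $\sum_NN\Psi(N,r_N)$ and $\sum_NN\Psi(N,r_{2N})$ converge or diverge together. Also,

$$\sum_NN\Psi(N,1/N)<\infty,\qquad N\Psi(N,\sqrt\alpha/\ell)=N\alpha\ell^{2-d}\to\infty.\tag4$$

We apply Lemma 4.2 with sure events $G_n$ and $\delta_n=\hat D_n(i)$. By Lemma 4.1, $e_n+\delta_n$ is within $N^{-2}$ of $x_n(i)-y_*$.

If the series converges, take $r=2\max\{r_N,1/N\}$. By (4), this radius is eventually in the allowed range, and $\sum\mu_N<\infty$. Moreover, $\|x_n(i)-y_*\|\le r_n$ implies $E_n$.

If the series diverges, keep only those $N$ with $r_{2N}\ge1/N$, and take $r=\min\{r_{2N}/2,\sqrt\alpha/\ell\}$. By (4), $\sum\mu_N=\infty$. Moreover, $E_n$ implies $\|x_n(i)-y_*\|\le r_n$.

This proves the test. Choosing $r_n=n^{-\rho}$ gives the value of $\rho_i$.

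**Part 2.** If $\sum\alpha_n^{d/2}<\infty$, apply Part 1 with $r_n=R\alpha_n$ for every integer $R$. Together with Lemma 4.1, this gives $\|e_n\|/\alpha_n\to\infty$, and hence $\|D_n\|/\|e_n\|\to0$.

Now suppose the series diverges. We have $Y=QB_0+W\tilde Y$ with $\tilde Y$ a copy of $Y$, so $Y$ is not a.s. zero. By Lemma 4.1, there is $c_1>0$ such that the events $G_n=\{\|\hat D_n\|\ge c_1\alpha\}$ have probability at least $c$. Apply Lemma 4.2 with $\delta_n=0$ and $r=\epsilon\alpha$, where $0<\epsilon<1$. Since $\mu_N\asymp N\alpha^{d/2}$, we get $\limsup\|D_n\|/\|e_n\|\ge c_1/\epsilon$. Let $\epsilon\downarrow0$.

**Part 3.** Lemma 4.1 gives $\min\{\rho_i,\gamma\}\le\rho_{\rm net}\le\rho_i$. This settles the case $\gamma d\ge2$, where $\rho_i\le\gamma$. It also gives $\rho_{\rm net}\ge\gamma$ when $\gamma d<2$.

Let $\gamma d<2$. Then $\gamma<2/3$ and $\theta_*:=\rho_*-\gamma<1/3$. For $0<\theta<1/3$, apply Lemma 4.2 with

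$$r=\alpha N^{-\theta},\qquad\delta_n=0,\qquad G_n=\{\|\hat D_n\|\le r\}.$$

In this case,

$$\mu_N=N^{1-\gamma d/2-d\theta+o(1)}\cdot\frac1N\sum_{n=N}^{2N-1}\mathbb P(G_n).\tag5$$

Since $\|x_n-x_*\|\asymp\max\{\|e_n\|,\|D_n\|\}$, we have a.s.

$$\rho_{\rm net}\le\gamma+\theta\ \text{ if }\sum_N\mu_N<\infty,\qquad\rho_{\rm net}\ge\gamma+\theta\ \text{ otherwise.}\tag6$$

Suppose also that $\theta<\gamma$. Then $\alpha^2=o(r)$, so Lemma 4.1 yields

$$\mathbb P(\|Y\|\le cN^{-\theta})\le\mathbb P(G_n)\le\mathbb P(\|Y\|\le CN^{-\theta}).$$

If $\theta>\theta_*$, then (5) is bounded by a negative power of $N$, so it is summable. If $\theta<\theta_*$, then $\mu_N\ge1$ for infinitely many $N$. Here we use that, by monotonicity, the lower limit defining $\kappa$ is unchanged along the geometric sequence $\epsilon=cN^{-\theta}$. Now (2) follows from (6). ∎

### 4.1 Small values of the agreement error

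We need two estimates for the linear scheme, both proved in the Appendix.

**Lemma 4.4.** *For each even $q\geq 2$ and all large $n$,*

$$\mathbb E[\|e_{n+1}\|^q|\mathcal F_n]\le(1-c\alpha_n)\|e_n\|^q+C\alpha_n^{1+q/2}.$$

*Consequently, $\mathbb E\|e_n\|^q\le C\alpha_n^{q/2}$.*

Write $\mathbb P_{k,y}$ for the law of the first recursion in (3) started from $e_k=y$.

**Lemma 4.5.** *The following hold uniformly in $N/2\le k<n\le3N$, $\|y\|\le\alpha^{1/3}$ and $z\in\mathbb R^d$.*

1. *If $r\ge\alpha$, then $\mathbb P_{k,y}(\|e_n-z\|\le r)\le C(r/\alpha)^d\min\{n-k,1/\alpha\}^{-d/2}$.*
2. *If $n-k\ge L$ and $r\ge N^{-3/2}$, then $\mathbb P_{k,y}(\|e_n-z\|\le r)\le C(r/\sqrt\alpha)^d$. If also $r,\|z\|\le\sqrt\alpha$, this probability is at least $c(r/\sqrt\alpha)^d$.*

*Proof of Lemma 4.2.* Unrolling (3) gives $e_n+\delta_n=(e_{n-\ell}-z)\Phi$. Here $z$ and $\Phi$ are $n$-recent, $\|\Phi^{\pm1}\|\le2$, and $\|z\|\le C\alpha\ell\le\sqrt\alpha$. The last $\ell$ samples are independent of $\mathcal F_{n-\ell}$. Conditioning on them and using Lemma 4.5(2), we obtain

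$$\mathbb P(E_n|\mathcal F_k)\asymp(r/\sqrt\alpha)^d\,\mathbb P(G_n)\quad\text{if }N/2\le k\le n-2L\text{ and }\|e_k\|\le\alpha^{1/3}.\tag7$$

Until the last paragraph, we condition on $\mathcal F_{N/2}$ and assume $\|e_{N/2}\|\le\alpha^{1/3}$. Let $H_N=\sum_{n=N}^{2N-1}\mathbb 1_{E_n}$ and $\bar r=\max\{r,\alpha\}$. By (7),

$$\mathbb EH_N\asymp(\bar r/\alpha)^2\mu_N.$$

On $E_n$, we have $\|e_n\|\le C\bar r\le\alpha^{1/3}$. By Lemma 4.5(1), the conditional expected number of occurrences in the next $2L$ steps is then at most

$$C\sum_{j\ge1}\min\{1,(\bar r/\alpha)^dj^{-d/2}\}+CL(\bar r/\sqrt\alpha)^d\le C(\bar r/\alpha)^2.$$

This uses $d\ge3$ and $\bar r\le\sqrt\alpha/\ell$. By (7), later times contribute at most $C\,\mathbb EH_N$. Hence $\mathbb EH_N^2\le C\,\mathbb EH_N\,[(\bar r/\alpha)^2+\mathbb EH_N]$, and the Cauchy–Schwarz inequality gives

$$\mathbb P(H_N>0)\ge c\min\{1,\mu_N\}.$$

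We next show that $\mathbb P(H_N>0)\le C\mu_N$. For $r\le\alpha$, this is Markov's inequality. For $r>\alpha$, let $\tau$ be the first $n$ in the block at which $E_n$ occurs. Lemma 4.4 gives $\mathbb E[\|e_{\tau+j}\|^2|\mathcal F_\tau]\le Cr^2$ for $0\le j\le(r/\alpha)^2$. Each of these iterates thus has norm at most $C_1r$ with conditional probability at least $1/2$, for a suitable $C_1$. Therefore

$$\tfrac12(r/\alpha)^2\,\mathbb P(H_N>0)\le\sum_{n=N}^{3N}\mathbb P(\|e_n\|\le C_1r)\le CN(r/\sqrt\alpha)^d.$$

This is the required bound, because the $G_n$ are sure events in this case.

By Lemma 4.4 and the Borel–Cantelli lemma, a.s. $\|e_{N/2}\|\le\alpha^{1/3}$ for all large $N$. So eventually $\mathbb P(H_N>0|\mathcal F_{N/2})\asymp\min\{1,\mu_N\}$. Lévy's conditional Borel–Cantelli lemma [19] states that, a.s., adapted events occur infinitely often exactly when their successive conditional probabilities have infinite sum. Since $H_N$ is $\mathcal F_{2N}$-measurable, we may apply it separately to even and odd $\log_2N$. ∎

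### 4.2 Small values of the disagreement error

*Proof of Corollary 3.1.* By (5) and (6), it suffices to show that, for each $\theta>0$,

$$\mathbb P(\|\hat D_n\|\le\alpha N^{-\theta})\asymp N^{-\theta\ln p/\ln\lambda}.\tag8$$

Let $f_\nu$ be the orthogonal projection of $(1,0,\dots,0)$ onto the eigenspace of $W$ with eigenvalue $\nu$. Write $\mathcal C_j$ for the cost at time $j$. Then $\hat D_n=-\sum_{\nu\le\lambda}f_\nu'\,\omega_\nu$, where $f_\lambda\ne0$ and

$$\omega_\nu=\sum_{k=0}^{\ell-1}\alpha_{n-1-k}\,\mathcal C_{n-1-k}\,\phi(s_{n-1-k})\prod_{j=n-k}^{n-1}(\nu I-\alpha_jA_j).$$

Let $T$ be the least $k<\ell$ with $\mathcal C_{n-1-k}>0$, and put $T=\infty$ if there is none. Then $\mathbb P(T\ge k)=p^k$ for $k\le\ell$.

Suppose $\lambda>0$. The $k$-th product has norm at most $(\lambda+C\alpha)^k\le2\lambda^k$, so $\|\hat D_n\|\le C\alpha\lambda^T$. For $\nu=\lambda$, the product equals $\lambda^k(I+\mathcal O(\alpha\ell))$. Every term of $\omega_\lambda w'$ is therefore nonnegative. The term with $k=T$ is at least $c\alpha\lambda^T$, since the cost takes finitely many values. Thus $\|\hat D_n\|\asymp\alpha\lambda^T$, and (8) follows because $\ln N=o(\ell)$.

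If $\lambda=0$, then $\|\hat D_n\|\le C\alpha(C\alpha)^T$. The probability in (8) is then bounded below by a fixed power of $p$. ∎

*Proof of Proposition 2.3.* Let $T$ be the least $k$ with $QB_k\ne0$. Then $Y=W^TX$, where $X=QB_T+\sum_{k\ge1}W^kQB_{T+k}$ is bounded and independent of $T$. The two summands of $X$ are independent, and the second lies in any given neighbourhood of $0$ with positive probability. So $X$ has a bounded density that is bounded below near $0$. In an eigenbasis of $W$, this gives

$$\mathbb P(\|Y\|\le\epsilon)\asymp\sum_{k\ge0}p^k\prod_{j=2}^m\min\{1,\epsilon|\lambda_j|^{-k}\}^d.$$

The term with $k=\tau\ln(1/\epsilon)$ equals $\epsilon^{f(\tau)}$, where $f$ is the Lipschitz function minimized in the statement. The terms with $k>C\ln(1/\epsilon)$ are negligible. Hence the sum is $\epsilon^{\min f+o(1)}$. ∎

## 5 Discussion

The LIL rate of a DSA scheme does not depend on the graph. When $\gamma d>2$, the exponent of the lower envelope does not either. Below this threshold, the agreement error repeatedly passes within one stepsize of zero. How well the agents agree at those times then determines the lower envelope, and the spectrum of $W$ enters its exponent.

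These results describe sample paths. They do not give a faster estimator, since the agents are not told when they are close to $y_*$. They also leave some cases open. Theorem 2.1 needs a linear scheme, IID samples and $d\ge3$. We do not treat $1/n$ stepsizes. Finally, Remark 2.5 shows that $\kappa$ does not always determine the joint error below the scale $\alpha_n^2$, and it would be interesting to find the invariant that does.

## 6 Appendix - Proofs

### 6.1 Disagreement Error Results: Proof of Lemma 4.1

Fix $\varrho<1$ larger than the spectral radius of $WQ$. On $\{X:QX=X\}$, define the norm $\|X\|_*=\sup_{k\ge0}\varrho^{-k}\|W^kX\|$. It satisfies $\|WX\|_*\le\varrho\|X\|_*$ and $\|XF\|_*\le\|X\|_*\|F\|$. Since $\alpha_{n+1}/\alpha_n\to1$, a nonnegative sequence with $z_{n+1}\le(\varrho+o(1))z_n+\mathcal O(\alpha_n)$ is $\mathcal O(\alpha_n)$.

In general, $D_{n+1}=WD_n+\alpha_nQ[h(x_n)+M_{n+1}]$, and the last term is $\mathcal O(\alpha_n)$ on $\mathcal E(x_*)$. This proves the first claim. Under $\mathcal A_5$, the same argument applied to (3) gives $\|D_n\|\le C\alpha_n$ with a deterministic $C$.

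Extend $(B_n)$ to an IID sequence on $\mathbb Z$, and put $Y_n=\sum_{k\ge0}W^kQB_{n-1-k}$. Then $Y_{n+1}=WY_n+QB_n$. Hence $\Delta_n=D_n/\alpha_n-Y_n$ satisfies $\Delta_{n+1}=W\Delta_n+\mathcal O(\alpha_n)$, and so $\|\Delta_n\|\le C\alpha_n$.

Finally, $D_n-\hat D_n$ is obtained from $D_{n-\ell}$ by $\ell$ maps, each contracting $\|\cdot\|_*$ by the factor $\varrho+C\alpha$. Its norm is at most $Ce^{-c\ell}\le N^{-2}$. ∎

### 6.2 Agreement Error Results: Proof of Lemma 4.4

The increment $\Delta=e_{n+1}-e_n$ has conditional mean $-\alpha_ne_nA$, and $\|\Delta\|\le C\alpha_n(1+\|e_n\|)$. Taylor's theorem gives

$$\|e_n+\Delta\|^q\le\|e_n\|^q+q\|e_n\|^{q-2}\Delta e_n'+C\big(\|e_n\|^{q-2}\|\Delta\|^2+\|\Delta\|^q\big).$$

Take conditional expectations and use $\alpha_n^2\|e_n\|^{q-2}\le\epsilon\alpha_n\|e_n\|^q+C_\epsilon\alpha_n^{1+q/2}$ with $\epsilon$ small. This proves the first claim. The second follows by induction, because $\alpha_n/\alpha_{n+1}=1+o(\alpha_n)$. ∎

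### 6.3 Agreement Error Results: Proof of Lemma 4.5

We work under $\mathbb P_{k,y}$ and write $\|\cdot\|_q$ for the $L^q$ norm. Lemma 4.4 gives $\|e_j\|_q\le C_q\alpha^{1/3}$ for $k\le j\le3N$. Let $\varphi_n(u)=\mathbb E\exp(\iota e_nu')$, where $\iota=\sqrt{-1}$.

**Step 1: low frequencies.** We show that there is $c_0\in(0,1]$ such that, for every $K$,

$$|\varphi_n(u)|\le C_K\exp\big(-c\alpha^2\|u\|^2\min\{n-k,1/\alpha\}\big)+C_K\alpha^K,\qquad\|u\|\le c_0/\alpha.\tag9$$

For $u\neq0$, set

$$l=\min\big\{n-k,\ \lceil1/\alpha\rceil,\ \lceil\alpha^{-1/3}(\alpha\|u\|)^{-2}\rceil\big\},\qquad k_1=n-l.$$

Let $\Gamma_{i,j}=\prod_{t=i}^{j-1}(I-\alpha_tA)$. For $k_1\le i\le j\le n$, these matrices and their inverses are bounded. On this time interval, (3) reads

$$e=w+\mathcal Te,\tag{10}$$

where

$$w_j=e_{k_1}\Gamma_{k_1,j}+\sum_{i=k_1}^{j-1}\alpha_i\xi_i\Gamma_{i+1,j},\qquad(\mathcal Tv)_j=-\sum_{i=k_1}^{j-1}\alpha_iv_i(A_i-A)\Gamma_{i+1,j}.$$

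For martingale differences $\Delta_i$ and $q\ge2$, Burkholder's inequality [19] gives $\|\sum\Delta_i\|_q^2\le C_q\sum\|\Delta_i\|_q^2$. So, on adapted sequences with the norm $\max_j\|v_j\|_q$, the operator $\mathcal T$ has norm at most $C_q\alpha\sqrt l\le C_q\sqrt\alpha$. Likewise, $\|w_j\|_q\le C_q\alpha^{1/3}$.

Fix an integer $\nu\ge\max\{2,6K\}$, and define

$$X=\sum_{i=1}^{\nu}(\mathcal T^iw)_nu',\qquad P=\sum_{i=0}^{\nu-1}\frac{(\iota X)^i}{i!}.$$

By the choice of $l$, we have $\|X\|_q\le C_q\alpha\sqrt l\,\|u\|\,\alpha^{1/3}\le C_q\alpha^{1/6}$. Hence $\|P\|_2\le C$ and $\mathbb E|e^{\iota X}-P|\le C\alpha^{\nu/6}$. Iterating (10) gives

$$\|e_nu'-w_nu'-X\|_2=\|(\mathcal T^{\nu+1}e)_nu'\|_2\le C\alpha^{(\nu-1)/2}.$$

Therefore $\varphi_n(u)=\mathbb E[Pe^{\iota w_nu'}]+\mathcal O(\alpha^K)$.

Given $\mathcal F_{k_1}$, the variable $P$ is a sum of terms, each depending on at most $\nu^2$ of the samples $Z_{k_1},\dots,Z_{n-1}$. Up to an $\mathcal F_{k_1}$-measurable phase, $e^{\iota w_nu'}$ is the product of the independent variables $g_j=\exp(\iota\alpha_j\xi_j\Gamma_{j+1,n}u')$. Expand this product over subsets $S$ of $\{k_1,\dots,n-1\}$:

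$$\prod_jg_j=\sum_Sg_S,\qquad g_S:=\prod_{j\in S}(g_j-\mathbb Eg_j)\prod_{j\notin S}\mathbb Eg_j.$$

The $g_S$ are orthogonal. If $|S|>\nu^2$, each term of $P$ omits some $Z_j$ with $j\in S$, so $\mathbb E[Pg_S|\mathcal F_{k_1}]=0$. With $\sigma_j=1-|\mathbb Eg_j|^2$, the remaining sets satisfy

$$\sum_{|S|\le\nu^2}\mathbb E|g_S|^2\le2^{\nu^2}\sum_S2^{-|S|}\mathbb E|g_S|^2=2^{\nu^2}\prod_j(1-\sigma_j/2).$$

Let $\xi_j^*$ be an independent copy of $\xi_j$. Since $\xi_j$ is bounded and $M$ is positive definite, a small enough $c_0$ gives

$$\sigma_j=\mathbb E\big[1-\cos\big(\alpha_j(\xi_j-\xi_j^*)\Gamma_{j+1,n}u'\big)\big]\ge c\alpha^2\|u\|^2.$$

The Cauchy–Schwarz inequality now yields $|\mathbb E[Pe^{\iota w_nu'}]|\le C\exp(-c\alpha^2\|u\|^2l)$. If $l$ equals the third entry in its definition, this is at most $C\exp(-c\alpha^{-1/3})$. Thus (9) holds in all cases.

**Step 2: high frequencies.** We show that, if $n-k\ge L$, then for every $K$,

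$$|\varphi_n(u)|\le C_K\alpha^K,\qquad c_0/\alpha<\|u\|\le N^2.\tag{11}$$

Run the frequency backwards by setting $u_n=u$ and $u_j'=(I-\alpha_jA_j)u_{j+1}'$. Then $\|u_j\|\ge\|u_{j+1}\|/2$ and $\mathbb E\|u_j\|^2\le(1-c\alpha)\mathbb E\|u_{j+1}\|^2$. Let $\tau$ be the largest $j\in[n-L/2,n]$ with $\|u_j\|\le c_0/\alpha$. It exists outside an event of probability at most $CN^4e^{-c\ell}$. When it exists, $\|u_\tau\|\ge c_0/(2\alpha)$ and $\tau-k\ge1/\alpha$.

The event $\{\tau=j\}$, the vector $u_j$, and the difference $e_nu'-e_ju_j'$ depend only on $Z_j,\dots,Z_{n-1}$. These samples are independent of $e_j$. Conditioning on them and summing over $j$ gives

$$|\varphi_n(u)|\le\mathbb E\big[|\varphi_\tau(u_\tau)|;\ \tau\text{ exists}\big]+CN^4e^{-c\ell}.$$

Now (9) implies (11).

**Step 3: inversion.** Esseen's inequality [20] states that a random vector with characteristic function $\varphi$ lies in any given ball of radius $1/t$ with probability at most $C_dt^{-d}\int_{\|u\|\le t}|\varphi(u)|\,du$. With $t=c_0/\alpha$ and (9), this proves part 1 for $r=\alpha$. Covering a larger ball by balls of radius $\alpha$ gives the general case.

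For part 2, use (10) with $k_1=k$. We have $\|\Gamma_{i,n}\|\le e^{-c\alpha(n-i)}$, so $y\Gamma_{k,n}=o(\sqrt\alpha)$ and $\mathbb E\|(\mathcal Te)_n\|^2\le C\alpha^{5/3}$. The remaining part of $e_n/\sqrt\alpha$ is a sum of independent centred vectors of size $\mathcal O(\sqrt\alpha)$. Its covariance $\Sigma=\Sigma_{k,n}$ lies between $cI$ and $CI$.

Consequently, $\varphi_n(v/\sqrt\alpha)-e^{-v\Sigma v'/2}\to0$ as $N\to\infty$, uniformly in $k,n,y$ and bounded $v$. Combining this with (9) and (11), we get

$$\int_{\|u\|\le N^2}\big|\varphi_n(u)-e^{-\alpha u\Sigma u'/2}\big|\,du=o(\alpha^{-d/2}).$$

Let $f$ be smooth and compactly supported, and let $\mathcal G\sim\mathcal N(0,\alpha\Sigma)$. Fourier inversion gives

$$\Big|\mathbb Ef\Big(\frac{e_n-z}r\Big)-\mathbb Ef\Big(\frac{\mathcal G-z}r\Big)\Big|\le o\big((r/\sqrt\alpha)^d\big)+C\int_{\|v\|>rN^2}|\hat f(v)|\,dv.$$

Since $rN^2\ge\sqrt N$, the last integral decays faster than any power of $N$. The density of $\mathcal G$ is at most $C\alpha^{-d/2}$ everywhere, and at least $c\alpha^{-d/2}$ within distance $2\sqrt\alpha$ of the origin. Choosing $f$ above and below the indicator of the unit ball proves part 2. ∎

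### 6.4 Agreement Error Results: Proof of Lemma 4.3

We use the following form of the supermartingale convergence theorem. It is obtained by stopping at the first failure of the inequality after a given time.

**(S)** *Let $(X_n)$ be adapted and bounded below by a constant, and let $c_n\ge0$ be deterministic and summable. Then $X_n$ has a finite limit a.s. on the event that $\mathbb E[X_{n+1}|\mathcal F_n]\le X_n+c_n$ for all large $n$.*

**Step 1: localization.** Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$. Let $v_n=e_nM^{-1/2}/\sqrt{\alpha_n}$ and $z_n=\|v_n\|$. Then

$$v_{n+1}=v_n+\alpha_ng_n+\sqrt{\alpha_n}\,\zeta_{n+1},\qquad\zeta_{n+1}=\sqrt{\alpha_n/\alpha_{n+1}}\;\pi M_{n+1}M^{-1/2},$$

where $g_n$ is $\mathcal F_n$-measurable. By $\mathcal A_2$, $\mathcal A_3$ and Lemma 4.1, on $\mathcal E(x_*)$,

$$g_n=-v_nM^{1/2}AM^{-1/2}+o(z_n)+\mathcal O(\sqrt{\alpha_n}).$$

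Given $K\in\mathbb N$ and $\epsilon\in(0,1/2]$, call the time $n$ *regular* if

$$\|g_n\|\le K(z_n+\sqrt{\alpha_n}),\quad g_nMv_n'\le1-z_n^2/K,\quad\|\mathbb E_n\zeta_{n+1}'\zeta_{n+1}-I\|\le\epsilon,\quad\mathbb E_n\|\zeta_{n+1}\|^b\le K.$$

Almost every path in $\mathcal E(x_*)$ has a $K$ such that, for every $\epsilon$, all large times are regular. We may therefore fix $K$, choose $\epsilon$ later, and work on the event that all large times are regular. Constants below may depend on $K$, but not on $\epsilon$ or on the parameter $R$ introduced next.

**Step 2: a one-step expansion.** Let $n$ be large and regular, with $z_n\ge R\sqrt{\alpha_n}$ for some $R\ge1$. Put $\beta=\min\{1,b-2\}$, $\Delta=v_{n+1}-v_n$, and $J=\{\|\Delta\|\le z_n/2\}$. Since $\alpha_n\|g_n\|\le z_n/4$, Markov's inequality gives

$$\mathbb P_n(J^c)\le C(\sqrt{\alpha_n}/z_n)^b.\tag{12}$$

Suppose $F$ is smooth away from $0$, with $\|\nabla^jF(v)\|\le C\|v\|^{-\sigma-j}$ for $0\le j\le3$. On both $J$ and $J^c$, the quantity $(F(v_{n+1})-F(v_n))\mathbb 1_J$ differs from the first- and second-order Taylor terms by at most $Cz_n^{-\sigma}(\|\Delta\|/z_n)^{2+\beta}$. Taking expectations gives

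$$\mathbb E_n[(F(v_{n+1})-F(v_n))\mathbb 1_J]=\alpha_n\big[\tfrac12\operatorname{tr}\nabla^2F(v_n)+g_n\cdot\nabla F(v_n)+\mathrm{err}_n\big],\tag{13}$$

where

$$|\mathrm{err}_n|\le C(\epsilon+R^{-\beta})z_n^{-\sigma-2}+C\alpha_nz_n^{-\sigma}.$$

**Step 3: balls that are visited.** Fix $\sigma>\max\{d-2,0\}$. We claim that, for $R$ large enough, $z_n<r_n$ i.o. whenever $(r_n)$ is nonincreasing, $r_n\ge R\sqrt{\alpha_n}$ eventually, and $r_n^{-\sigma}=o(t_n)$.

Define

$$f(z)=\int_z^\infty t^{-\sigma-1}e^{-2Kt^2}dt,\qquad F(v)=f(\|v\|),\qquad U(v)=vMv'.$$

When $z_n\ge r_n$, we have $\|g_n\|\le2Kz_n$, and differentiation gives

$$\tfrac12\operatorname{tr}\nabla^2F(v_n)+g_n\cdot\nabla F(v_n)\ge\psi(z_n),\qquad\psi(z):=\tfrac12(\sigma+2-d)z^{-\sigma-2}e^{-2Kz^2}.$$

Regularity also gives $\mathbb E_nU(v_{n+1})-U(v_n)\le\alpha_n(C_1-z_n^2/K)$ for large $n$. Choose $\bar z$ with $\bar z^2/K=C_1+1$, and put $\eta=\psi(\bar z)/(2C_1+2)$.

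By (12), $F(v_n)\mathbb P_n(J^c)/\alpha_n$ obeys the same bound as $\mathrm{err}_n$. Take $\epsilon$ small, and $R$ and $n$ large. The sum of these two errors is then at most $\psi(z_n)/2$ when $z_n\le\bar z$, and at most $\eta/2$ when $z_n>\bar z$. In both cases,

$$\mathbb E_n[F(v_{n+1})\mathbb 1_J-\eta U(v_{n+1})]\ge F(v_n)-\eta U(v_n)+\eta\alpha_n/2.$$

Now let

$$X_n=\eta t_n/2+\eta U(v_n)-f(\max\{z_n,r_n/2\}).$$

If $z_n\ge r_n$, then $z_{n+1}\ge r_{n+1}/2$ on $J$, and so $\mathbb E_nX_{n+1}\le X_n$. But $X_n\ge\eta t_n/2-Cr_n^{-\sigma}\to\infty$. By (S), the event that $z_n\ge r_n$ for all large $n$ is null. This proves the claim.

If $\gamma d<2$, choose $\sigma$ between $\max\{d-2,0\}$ and $2(1-\gamma)/\gamma$, and take $r_n=R\sqrt{\alpha_n}$. This gives $\liminf\|e_n\|/\alpha_n<\infty$.

If $\gamma d>2$, put $\theta_0=(1-\gamma)/(d-2)$, which is less than $\gamma/2$. For $0<\theta<\theta_0$, take $r_n=n^{-\theta}$ and $\sigma$ close to $d-2$. This shows that the exponent in the lemma is at least $\gamma/2+\theta_0$.

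**Step 4: balls that are avoided.** Let $\gamma d>2$ and $\theta_0<\theta<\gamma/2$. Choose

$$\frac{1-\gamma}\theta<\sigma_1<d-2,\qquad\frac2\gamma-2<\sigma_2<\min\{d,b\}-2.$$

The second choice is possible because $\gamma b>2$. Define

$$F_n(v)=n^{-\theta\sigma_1}\|v\|^{-\sigma_1}+\alpha_n^{\sigma_2/2}\|v\|^{-\sigma_2},\qquad V_n=\min\{1,F_n(v_n)\}.$$

If $V_n=1$, then $V_{n+1}\le V_n$. Otherwise $z_n>n^{-\theta}$, so Step 2 applies with any fixed $R$ once $n$ is large. Since $F_{n+1}\le F_n$,

$$\mathbb E_nV_{n+1}-V_n\le\mathbb E_n[(F_n(v_{n+1})-F_n(v_n))\mathbb 1_J]+\mathbb P_n(J^c).$$

For $F(v)=\|v\|^{-\sigma}$ with $0<\sigma<d-2$, we have $\operatorname{tr}\nabla^2F=-\sigma(d-2-\sigma)\|v\|^{-\sigma-2}$. So, for small $\epsilon$ and large $R$, the right side of (13) is at most

$$\alpha_n(Cz_n^{-\sigma}-2cz_n^{-\sigma-2})\le\alpha_n(C-cz_n^{-\sigma-2}).$$

The second summand of $F_n$ thus contributes the negative term $-c(\sqrt{\alpha_n}/z_n)^{\sigma_2+2}$. This absorbs (12), because $b>\sigma_2+2$. Hence

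$$\mathbb E_nV_{n+1}\le V_n+C\alpha_n\big(n^{-\theta\sigma_1}+\alpha_n^{\sigma_2/2}\big).$$

The last term is summable, so $V_n$ converges by (S).

It remains to identify the limit. Let $v_n^{(1)}$ be the first coordinate of $v_n$. On $\{v_n\to0\}$, Taylor's theorem and regularity give

$$\mathbb E_n\cos v_{n+1}^{(1)}\le\cos v_n^{(1)}-\alpha_n/5$$

for all large $n$. Applying (S) to $\cos v_n^{(1)}+t_n/5$ shows that this event is null. Thus $\limsup z_n>0$, and so $V_n\to0$. It follows that $n^\theta z_n\to\infty$. Letting $\theta\downarrow\theta_0$ completes the proof. ∎
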